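# The Size of the Perturbation in the Perturbed Sums of Squares Theorem over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu, Waki and Tunçel showed that a polynomial positive on a compact feasible region has a sparse certificate once $\epsilon(1+\sum_i x_i^{2r})$ is added and $r$ is large. Their Adaptive SOS relaxation drops this term and leaves it to rounding errors. We determine how small $\epsilon$ can be. On the standard simplex in $n\ge3$ variables, a positive polynomial either has an unperturbed certificate of about its own degree, or requires $\epsilon=(\Theta(r^{-1/\alpha}))^{2r}$, where $\alpha\in(0,1/2)$ solves $(n-1)^\alpha\cos\pi\alpha=1$. Every positive quadratic that is nonconvex on the simplex is of the second kind. For a polytope $\{x\ge0: Ax=a\}$ containing a strictly positive point, with equality multipliers allowed to involve all variables, we determine the worst-case exponent. It is given by the same equation, with $n-1$ replaced by a nonlinear Perron–Frobenius eigenvalue that measures the asymmetry of the constraints.

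## 1 Introduction

### 1.1 Adaptive SOS relaxation for POP over a polytope

We study the polynomial optimization problem (POP)
$$
f^*=\min\{f(x):x\in K\},\qquad K=\{x\in\mathbb R^n: x\ge0,\ Ax=a\},
$$
where $A\in\mathbb R^{m\times n}$. Put $H=\{x:Ax=a\}$, $V=\ker A$ and $d=\dim V$. Throughout, $K$ is bounded, $d\ge1$, and $K$ contains a point $x^0$ with all coordinates positive. The main example is the standard simplex, where $H=\{x:\sum_i x_i=1\}$. For a quadratic form $f$, this is the copositivity problem of [14, Section 3.3].

Let $\mathbb R[x]_k$ be the space of polynomials of degree at most $k$. Let $\Sigma$ be the cone of sums of squares (SOS), and $\Sigma_r=\Sigma\cap\mathbb R[x]_{2r}$.

In the Adaptive SOS relaxation of Muramatsu, Waki and Tunçel [14], each multiplier is built from the monomials of its own constraint. The multiplier of $x_i\ge0$ is therefore univariate. The cone of order $r$ is
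$$
Q_r=\Big\{\sigma_0+\sum_{i=1}^n x_i\sigma_i(x_i)+\sum_{k=1}^m h_k\,(Ax-a)_k\ :\ \sigma_0\in\Sigma_r,\ \sigma_i\in\Sigma_{r-1},\ h_k\in\mathbb R[x]_{2r-2}\Big\},
$$
and the relaxation is $\rho^*(r)=\sup\{\rho:f-\rho\in Q_r\}$. We write $Q=\bigcup_rQ_r$.

This is exactly the relaxation of [14] when each equation is written as two inequalities and $A$ has no zero entry. That holds for the simplex. In general it can be arranged by row operations, because $V^\perp$ contains a positive vector.

Define
$$
\Theta_{r,b}(x)=1+\sum_{i=1}^n(x_i/b)^{2r},\qquad \Theta_r=\Theta_{r,1}.
$$
We use four known facts.

* **(F1)** A polynomial in $x_i$ alone, of degree at most $2r$ and nonnegative on $[0,\infty)$, lies in $Q_r$ (Markov–Lukács).
* **(F2)** A polynomial of degree at most $2r-1$ that vanishes on $H$ lies in $Q_r$.
* **(F3)** $\Theta_r\pm x^\beta\in\Sigma_r$ whenever $|\beta|\le2r$ (Hurwitz [5]).
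* **(F4)** If $K\subseteq[-b,b]^n$, $g>0$ on $K$ and $\delta>0$, then $g+\delta\Theta_{s,b}\in Q_s$ for all large $s$.

Fact (F4) is the perturbed sums of squares theorem [14, Theorem 1], applied in the variables $x/b$. It rests on a result of Lasserre and Netzer [12].

### 1.2 Problems with the perturbation

Lasserre's relaxation [8] converges on every polytope, since linear constraints with a compact feasible region generate an archimedean quadratic module [15]. The authors of [14] point out that $\rho^*(r)$ need not converge. They expect floating-point errors to supply the missing perturbation, as in the "super-accurate" computations reported in [4, 17]. Lasserre and Magron [11] later modelled such errors as small changes in the coefficients of $f$.

These arguments do not say how large an error is needed at a given order. For $g$ positive on $K$ and $r\ge\max\{1,\deg g/2\}$, we define the *threshold*
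$$
\epsilon_r(g)=\inf\{\epsilon\ge0:\ g+\epsilon\Theta_r\in Q_r\}.
$$
It is finite by (F3). On the simplex, (F4) says that it tends to zero. Its rate of decay, for $g=f-\rho$ with $\rho<f^*$, tells us how far the perturbation in (F4) can be reduced.

### 1.3 Contribution of this paper

We prove matching upper and lower bounds on $\epsilon_r(g)$. On the simplex with $n\ge3$, and whenever $A$ is in general position and $d\ge2$, they determine $\epsilon_r(g)^{1/2r}$ up to a constant factor for every positive $g\notin Q$. For every polytope as in Subsection 1.1, they determine the worst-case exponent of $r^r$. To our knowledge, neither bound was known for this relaxation. Related work and the origins of our tools are discussed in Section 5.

Section 2 states the results for the simplex. Section 3 extends them to general polytopes and gives examples. The proofs are in Section 4, apart from one estimate in Appendix A.

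## 2 The threshold on the simplex

### 2.1 Main results

Let $\lambda>1$. The function $\gamma\mapsto\gamma\log\lambda+\log\cos\pi\gamma$ is strictly concave on $[0,1/2)$. It vanishes at $0$ with positive slope and tends to $-\infty$. Hence there is a unique $\alpha=\alpha(\lambda)\in(0,1/2)$ satisfying the equation below, and this $\alpha$ also satisfies the inequality:
$$
\cos\pi\alpha=\lambda^{-\alpha},\qquad \cos(\pi\alpha/2)>\lambda^{-\alpha/2}. \tag{1}
$$
The function $\alpha(\lambda)$ increases continuously from $0$ to $1/2$. We set $\alpha(1)=0$.

**Theorem 1.** *Let $K$ be the standard simplex with $n\ge3$, let $\alpha=\alpha(n-1)$, and let $g$ be positive on $K$. Exactly one of the following holds.*

*(a) $g\in Q_r$ for $r=\lfloor\deg g/2\rfloor+1$.*

*(b) $g\notin Q$, and there are $c,C>0$, depending on $g$, such that*
$$
\big(c\,r^{-1/\alpha}\big)^{2r}\le\epsilon_r(g)\le\big(C\,r^{-1/\alpha}\big)^{2r}\qquad\text{for all } r\ge\deg g/2. \tag{2}
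$$

*If $\deg g\le2$, then (a) holds if and only if $g$ is convex on $H$.*

We derive Theorem 1 from the more general Theorem 5 in Subsection 4.3.

In exact arithmetic, therefore, raising the order beyond $\lfloor\deg f/2\rfloor+1$ never improves the bound on the simplex. For a quadratic $f$ that is nonconvex on $H$, we have $\rho^*(r)=-\infty$ at every order. Yet a superexponentially small perturbation certifies any fixed $\rho<f^*$.

### 2.2 Other forms of perturbation

The threshold also governs the error model of [14, Section 2.1] and [11], in which every coefficient may change.

**Corollary 2.** *Suppose that (2) holds. Let $r(\epsilon)$ be the least $r\ge\deg g/2$ such that $g+h\in Q_r$ for some $h\in\mathbb R[x]_{2r}$ whose coefficients have modulus at most $\epsilon$. Then, as $\epsilon\to0$,*
$$
r(\epsilon)=\Big(\frac\alpha2+o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.
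$$

*Proof.* If $\epsilon>\epsilon_r(g)$, then $h=\epsilon\Theta_r$ is admissible. Conversely, for an admissible $h$, (F3) gives $\binom{n+2r}{n}\epsilon\Theta_r-h\in\Sigma_r$, so $\epsilon_r(g)\le\binom{n+2r}{n}\epsilon$. By (2), the critical value of $\log(1/\epsilon)$ at order $r$ is $(2/\alpha)r\log r+O(r)$. Inverting this relation gives the claim. $\square$

Next consider the weighted perturbations
$$
\theta_{r,t}(x)=\sum_{k=0}^r\sum_{i=1}^n\frac{x_i^{2k}}{(k!)^t},\qquad t\ge0.
$$
The case $t=1$ appears in [9] and [14, Section 4.4]. Other powers of $k!$ are studied in [6].

**Corollary 3.** *Assume case (b) of Theorem 1. If $t<2/\alpha$, then for every $\epsilon>0$ we have $g+\epsilon\theta_{r,t}\in Q_r$ for all large $r$. If $t>2/\alpha$, there is an $\epsilon>0$ such that $g+\epsilon\theta_{r,t}\notin Q$ for all $r$.*

The proof is in Subsection 4.3.

## 3 Extension to general polytopes

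### 3.1 The asymmetry constant

For $u\in\mathbb R^n_+$, define
$$
P(u)=\{v\in V:v\ge-u\},\qquad \Phi(u)_i=\max\{v_i:v\in P(u)\}.
$$
Thus $\Phi$ turns lower bounds on the coordinates into the upper bounds that they imply. The set $P(u)$ is bounded because $K$ is. Linear programming duality gives
$$
\Phi(u)_i=\min\{c^Tu:\ c\ge0,\ c^Tv=-v_i\text{ for all }v\in V\}. \tag{3}
$$
In particular, $\Phi$ is monotone, positively homogeneous, piecewise linear and continuous. We put
$$
\kappa=\inf\{\lambda:\ \Phi(w)\le\lambda w\text{ for some }w>0\}.
$$
Part (i) of the next lemma is the Collatz–Wielandt principle of nonlinear Perron–Frobenius theory [13]. We include its short proof.

**Lemma 4.**

*(i) There is a nonzero $u\ge0$ with $\Phi(u)=\kappa u$. Every positive eigenvector of $\Phi$ has eigenvalue $\kappa$.*

*(ii) $1\le\kappa\le d$.*

*(iii) Suppose that $A$ is in general position, meaning that all its $m\times m$ minors are nonzero, and that $d=n-m\ge2$. Then $u>0$ and $\kappa>1$.*

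*Proof.* (i) Suppose that $\Phi(u)=\lambda_0u$ with $u\ge0$, $u\ne0$, and that $\Phi(w)\le\lambda w$ with $w>0$. Scale $u$ so that $u\le w$, with equality in some coordinate. Monotonicity gives $\lambda_0\le\lambda$. Hence every eigenvalue is at most $\kappa$, and the second assertion follows.

For $\delta>0$, Brouwer's theorem gives $u^\delta>0$ with coordinate sum $1$ and $\Phi(u^\delta)+\delta\mathbf 1=\lambda_\delta u^\delta$. Then $\lambda_\delta\ge\kappa$. A limit point as $\delta\to0$ is an eigenvector with eigenvalue at least $\kappa$, hence equal to $\kappa$.

(ii) Given $w>0$, choose $v\in V$ with $-w\le v\le w$ and $v_i=w_i$ for some $i$. Then $\Phi(w)_i\ge w_i$, so $\kappa\ge1$. The centroid $w$ of $K$ is positive, and $P(w)=K-w$. The classical inclusion $-(K-w)\subseteq d(K-w)$ gives $\Phi(w)\le dw$.

(iii) Any $d$ of the coordinates form a coordinate system on $V$. Let $J$ be the support of $u$. Every $v\in P(u)$ satisfies $-u\le v\le\kappa u$, so it vanishes outside $J$. Since $P(u)\neq\{0\}$, fewer than $d$ indices lie outside $J$. Some $v\in V$ therefore equals $1$ at all of them, and a small positive multiple of $v$ lies in $P(u)$. This forces $J=\{1,\dots,n\}$.

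If $\kappa=1$, then $P(u)=\{v\in V:-u\le v\le u\}$ is centrally symmetric and has two parallel facets. Two coordinates are then proportional on $V$, which is impossible for $d\ge2$. $\square$

### 3.2 The general theorem

When $\kappa>1$, let $D_0$ be the least positive integer with $\kappa^{D_0}>n-1$.

**Theorem 5.** *Let $K$ be as in Subsection 1.1, and let $\alpha=\alpha(\kappa)$.*

*(i) Every $g$ that is positive on $K$ satisfies*
$$
\limsup_{r\to\infty}\frac{\log\epsilon_r(g)}{r\log r}\le-\frac2\alpha,
$$
*where the right side is $-\infty$ if $\kappa=1$.*

*(ii) Let $\kappa>1$ and $f=-\sum_ix_i^{2k}$ with $2k\ge D_0$. Then $\rho^*(r)=-\infty$ for all $r$. For $g=f-\rho$ with $\rho<f^*$, the quotient in (i) converges to $-2/\alpha$.*

*(iii) Let $\kappa>1$, and suppose that $\Phi$ has a positive eigenvector. Let $g$ be positive on $K$, and put $E=\max\{\deg g,D_0-1\}$. Then either $g\in Q_{\lfloor E/2\rfloor+1}$, or $g\notin Q$ and (2) holds.*

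### 3.3 Examples

**The simplex.** Here $\Phi(\mathbf 1)=(n-1)\mathbf 1$, so $\kappa=n-1$. In case (b) of Theorem 1 we have $\epsilon_r(g)=r^{-(2/\alpha)r}e^{O(r)}$, with the following exponents.

| $n$ | 3 | 4 | 5 | 9 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha$ | $\approx0.136$ | $\approx0.206$ | $1/4$ | $1/3$ | $\to1/2$ |
| $2/\alpha$ | $\approx14.7$ | $\approx9.7$ | $8$ | $6$ | $\to4$ |

For instance, $g=2-\|x\|^2$ equals $1+\sum_ix_i\|x-e_i\|^2$ on $H$, so Lasserre's relaxation certifies it at order $2$. The Adaptive SOS relaxation never does, and for $n=5$ the threshold is $r^{-8r}e^{O(r)}$.

**Doubly stochastic matrices.** For $k\times k$ matrices with $k\ge3$, the row sums give $\Phi(\mathbf 1)\le(k-1)\mathbf 1$. Equality is attained by $k\Pi-\mathbf 1\mathbf 1^T$, where $\Pi$ runs over permutation matrices. Theorem 5(iii) applies with $\kappa=k-1$.

**Regular polygons.** Describe a regular $n$-gon, $n$ odd, by the distances to its sides. Then $\mathbf 1$ is an eigenvector, and $\kappa=1/\cos(\pi/n)$ is the ratio of the circumradius to the inradius. The exponent $2/\alpha$ is thus unbounded already for $d=2$.

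## 4 Proofs

### 4.1 The upper bound

We need polynomials that are much larger at $-t/\lambda$ than anywhere on $[0,t]$.

**Lemma 6.** *Let $\lambda>1$ and $\alpha=\alpha(\lambda)$. There are constants $B>0$, $t_0\ge2\lambda$ and $\eta\in(0,1)$, depending only on $\lambda$ and $n$, with the following property. For every $R\ge8$ there is a real polynomial $q$ with $q(0)=1$, only positive zeros and degree at most $2R^\alpha$, such that*
$$
q(-t)\le e^{Bt^\alpha}\qquad(t\ge0), \tag{4}
$$
$$
q(1-t/\lambda)\ge2nt\max_{[0,t]}|q|\qquad(t_0\le t\le\eta R). \tag{5}
$$

The proof is in Appendix A. Since the zeros are positive, $q(-t)$ is nondecreasing for $t\ge0$, and $|q(\tau)|\le q(-t)$ whenever $|\tau|\le t$.

The next proposition replaces the perturbation in (F4) by a constant and a much smaller perturbation of higher degree.

**Proposition 7.** *Suppose that $\Phi(w)\le\lambda w$ with $w>0$ and $\lambda>1$, and let $\alpha=\alpha(\lambda)$. There is a $b$ with $K\subseteq[-b,b]^n$ such that, for every integer $s\ge1$, some constant $C_s$ satisfies*
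$$
2n+1-\Theta_{s,b}+\big(C_sr^{-1/\alpha}\big)^{2r}\Theta_r\in Q_r\qquad\text{for all large }r. \tag{6}
$$

*Proof.* Scale $w$ so that $w\ge x^0$, and put $y_i=(x_i-x_i^0)/w_i$. Then $x_i\ge0$ implies $y_i\ge-1$. Define $R$ by $R^\alpha=(r-2)/(2s)$, take $q$ from Lemma 6, and set
$$
\varphi(t)=\int_0^t(t-\tau)\,q(\tau)^{2s}\,d\tau .
$$
Then $\varphi\ge0$, $\varphi(0)=0$, $\varphi''=q^{2s}$ and $\deg\varphi\le2r-2$.

*Step 1: Jensen's inequality.* By (3), there are $p_{ij}\ge0$ with $\sum_{j=1}^np_{ij}\le1$ such that $\bar y_i:=\sum_jp_{ij}y_j$ equals $-y_i/\lambda$ on $H$. Put $y_0=0$ and $p_{i0}=1-\sum_{j\ge1}p_{ij}$. Taylor's formula at $\bar y_i$ gives
$$
\sum_{j=0}^np_{ij}\varphi(y_j)-\varphi(\bar y_i)=\sum_{j=0}^np_{ij}(y_j-\bar y_i)^2\int_0^1(1-\tau)\,q\big(\bar y_i+\tau(y_j-\bar y_i)\big)^{2s}d\tau .
$$
The right side is an integral of squares, so it lies in the closed convex cone $\Sigma_r$. Each $\varphi(y_j)$ is SOS, and $p_{ij}\le1$. Also $\varphi(\bar y_i)-\varphi(-y_i/\lambda)\in Q_r$ by (F2). Hence $\sum_{j=1}^n\varphi(y_j)-\varphi(-y_i/\lambda)\in Q_r$. Summing over $i$ gives
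$$
\sum_{i=1}^n\big(n\varphi(y_i)-\varphi(-y_i/\lambda)\big)\in Q_r. \tag{7}
$$

*Step 2: a univariate inequality.* Let $M=(n+1)t_0e^{Bt_0^\alpha}$ and $C=2e^B/\eta$. Neither depends on $s$ or $r$. We claim that, for large $r$,
$$
n\varphi(t)+t^{2s}\le\varphi(-t/\lambda)+M^{2s}+(Ct/R)^{2r}\qquad(t\ge-1). \tag{8}
$$
The three terms on the right are nonnegative, and each covers one range of $t$.

For $-1\le t\le t_0$, (4) gives $\varphi(t)\le t_0^2e^{2sBt_0^\alpha}$. The left side of (8) is then at most $M^{2s}$.

For $t_0\le t\le\eta R$, put $\bar q=\max_{[0,t]}|q|\ge1$. Then $\varphi(t)\le t^2\bar q^{\,2s}/2$. Keep only the last unit interval in the integral for $\varphi(-t/\lambda)$ and use (5):
$$
\varphi(-t/\lambda)\ge\tfrac12\,q(1-t/\lambda)^{2s}\ge2n^2(t\bar q)^{2s}\ge n\varphi(t)+t^{2s}.
$$

For $t\ge\eta R$, we have $q(-t)\le q(-\eta R)\,(t/\eta R)^{\deg q}$ and $\varphi(t)\le t^2q(-t)^{2s}$. By (4), the left side of (8) is at most $(nR^2e^{Br}+R^{2s})(t/\eta R)^{2r}$. For large $r$ this is at most $(Ct/R)^{2r}$.

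*Step 3: conclusion.* By (F1), the right side of (8) minus the left side, evaluated at $t=y_i$, lies in $Q_r$. Adding these $n$ polynomials to (7) yields
$$
\sum_{i=1}^n\big(M^{2s}-y_i^{2s}+(Cy_i/R)^{2r}\big)\in Q_r .
$$
Divide by $M^{2s}\ge1$, and choose $b\ge2M\max_iw_i$ with $K\subseteq[-b,b]^n$. For a constant $C'$ independent of $r$, the inequalities
$$
(x_i/b)^{2s}\le1+(y_i/M)^{2s},\qquad y_i^{2r}\le (C')^{2r}(1+x_i^{2r})
$$
hold for all real $x_i$. They are univariate, so they have SOS certificates. Since $R=((r-2)/2s)^{1/\alpha}$, we obtain (6). $\square$

### 4.2 The lower bound

In this subsection $\kappa>1$ and $\alpha=\alpha(\kappa)$. Fix a nonzero $u\ge0$ with $\Phi(u)=\kappa u$, and let $J$ be its support. For $y\in\mathbb R^J$, let $x(y)$ have coordinates $x_i^0+u_iy_i$ for $i\in J$ and $x^0_i$ otherwise. Let $W$ be the linear space $\{y:x(y)\in H\}$.

Every $v\in P(u)$ vanishes outside $J$. The maximizers defining $\Phi(u)$ therefore give points $z^j\in W$, $j\in J$, with
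$$
z^j_j=\kappa,\qquad z^j_i\ge-1\quad(i\in J). \tag{9}
$$

Call a polynomial $F$ on $W$ *certified* if
$$
F(y)=\sigma(y)+\sum_{i\in J}p_i(y_i), \tag{10}
$$
where $\sigma$ is SOS on $W$ and each $p_i$ is a polynomial nonnegative on $[-x_i^0/u_i,\infty)$. No degree bounds are imposed. If $g\in Q$, then $g(x(y))$ is certified.

**Lemma 8.** *In (10) we have $\deg p_i\le\max\{\deg F,D_0-1\}$. If $2k\ge D_0$, then $F=-\sum_ix_i(y)^{2k}-\rho$ is not certified for any $\rho$.*

*Proof.* Let $D=\max_i\deg p_i$, and suppose that $D>\deg F$ and $D\ge D_0$. Let $c_i\ge0$ be the coefficient of $t^D$ in $p_i$, and let $c_j>0$ be the largest of these. By (9), the coefficient of $t^D$ in $\sum_ip_i(tz^j_i)$ is at least $c_j(\kappa^D-(n-1))>0$. Hence $\sigma(tz^j)\to-\infty$ as $t\to\infty$, a contradiction.

For the second assertion, the first gives $\deg p_i\le2k$. The right side of (10) at $tz^j$ is then at least $-O(t^{2k-1})$. But $F(tz^j)$ has degree $2k$ and a negative leading coefficient. $\square$

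The following measure gives a version of this argument that is stable under perturbation. For a univariate polynomial $p$, write $[p]_S=\max\{|p(z)|:z\in\mathbb C,\ |z|\le S\}$.

**Lemma 9.** *There are linear coordinates $\xi$ on $W$, a finite positive measure $\mu$ on $W$, and constants $c,C,S>0$ with the following properties.*

*(a) $\int\|y\|^{2k}d\mu\le(Ck^{1/\alpha})^{2k}$ for all $k\ge1$.*

*(b) $\int q^2d\mu\ge c\,q_\beta^2$ for every real polynomial $q=\sum_\beta q_\beta\xi^\beta$ and every $\beta$.*

*(c) $\int p(y_i)\,d\mu\ge c\,[p]_{2S}-C[p]_S$ for every $i\in J$ and every polynomial $p$ nonnegative on $[0,\infty)$.*

*Proof.* Using principal branches, put
$$
G(z)=z^\alpha+z^{\alpha/2},\qquad G_*(t)=t^\alpha\cos\pi\alpha+t^{\alpha/2}\cos(\pi\alpha/2).
$$
Both functions are increasing and subadditive on $[0,\infty)$, and $G_*(|z|)\le\operatorname{Re}G(z)\le G(|z|)$. Let
$$
I(p)=\int_0^\infty|p(t)|\,e^{-G_*(t)}dt .
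$$

*Step 1: pointwise bounds.* Let $p$ be a complex polynomial and $\ell\ge1$. The function $p(z)e^{-G(\ell-z)}$ is holomorphic off $[\ell,\infty)$ and decays faster than any power of $|z|$. Its two boundary values at $\ell+t$ have modulus $|p(\ell+t)|e^{-G_*(t)}$. If $z$ is at distance at least $1$ from the slit, Cauchy's formula gives
$$
|p(z)|\le e^{G(|z-\ell|)}\int_0^\infty|p(\ell+t)|\,e^{-G_*(t)}dt\le e^{G(|z-\ell|)+G_*(\ell)}I(p).
$$
Take $\ell=1$ and then $\ell=S+1$. With constants independent of $p$, we get
$$
|p(-t)|\le C_1e^{G(t)}I(p)\quad(t\ge0),\qquad [p]_S\le C(S)\,I(p)\quad(S>0). \tag{11}
$$

*Step 2: the measure.* Choose $\delta>0$ with $G(\delta t)\le G_*(t)/2$ for all $t\ge0$. Take a basis of $W$ whose entries have modulus at most $\delta$, and let $\xi$ be the corresponding coordinates. Let $\mu_0$ have density $\prod_le^{-G_*(\xi_l)}$ on $\{\xi\ge0\}$. For $j\in J$, let $\mu_j$ be the image of the measure $e^{-G(t)}(1+t)^{-2}dt$ on $[0,\infty)$ under $t\mapsto tz^j$. Put
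$$
\mu=\mu_0+\sum_{j\in J}\mu_j .
$$

Property (a) follows from $\int_0^\infty t^ke^{-t^\alpha}dt=\Gamma((k+1)/\alpha)/\alpha$.

For (b), apply the second bound in (11), with $S=1$, to each variable in turn. This bounds $|q|$ on the unit polydisc by a constant times $\int|q|\,d\mu_0$. Cauchy's coefficient estimate and the Cauchy–Schwarz inequality then give (b).

*Step 3: proof of (c).* On the support of $\mu_0$ we have $G(|y_i|)\le\frac12\sum_lG_*(\xi_l)$. At a point $tz^j$ with $y_i<0$, (9) gives $|y_i|\le t$. Hence $\int_{\{y_i<0\}}e^{G(|y_i|)}d\mu$ is finite. By (11), the set $\{y_i<0\}$ contributes at least $-\Lambda I(p)$ to $\int p(y_i)\,d\mu$, for a constant $\Lambda$.

On $\{y_i\ge0\}$ the integrand is nonnegative, and we keep only $\mu_i$. This gives
$$
\int p(y_i)\,d\mu\ge\int_0^\infty p(t)\,\omega(t)\,dt-\Lambda I(p),\qquad \omega(t)=\frac{\kappa\,e^{-G(t/\kappa)}}{(\kappa+t)^2}.
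$$
By (1), the terms in $t^\alpha$ cancel in $G_*(t)-G(t/\kappa)$, and
$$
\omega(t)e^{G_*(t)}=\frac{\kappa}{(\kappa+t)^2}\exp\Big(\big(\cos(\pi\alpha/2)-\kappa^{-\alpha/2}\big)t^{\alpha/2}\Big)\longrightarrow\infty\qquad(t\to\infty).
$$
Choose $S$ so that this expression is at least $\Lambda+1$ for $t\ge S$. Then
$$
\int p(y_i)\,d\mu\ge I(p)-(\Lambda+1)S\,[p]_S .
$$
Finally, $I(p)\ge[p]_{2S}/C(2S)$ by (11). $\square$

**Proposition 10.** *Let $F$ be a polynomial on $W$. Let $h_1,h_2,\dots$ be SOS on $W$, with $\int h_\nu(Ty)\,d\mu(y)\to0$ as $\nu\to\infty$ for every $T\ge1$. If every $F+h_\nu$ is certified, then so is $F$.*

*Proof.* We may assume $F\ne0$. Multiplying the certificates by suitable $\gamma_\nu\in(0,1]$, we can write
$$
\gamma_\nu(F+h_\nu)=\sigma^\nu+\sum_{i\in J}p_i^\nu(y_i),\qquad \gamma_\nu+\sum_{i\in J}[p_i^\nu]_S=1. \tag{12}
$$
Let $X^\nu$ be a positive semidefinite Gram matrix of $\sigma^\nu$ in the monomials $\xi^\beta$, extended by zeros. Put $L_\nu(T)=\sum_i[p_i^\nu]_{ST}$.

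Replace $y$ by $Ty$ in (12) and integrate against $\mu$. Lemma 9 gives, for each fixed $T\ge1$ and as $\nu\to\infty$,
$$
L_\nu(2T)+\max_\beta T^{2|\beta|}X^\nu_{\beta\beta}\le C_2\big(L_\nu(T)+T^{\deg F}\big)+o(1),
$$
where $C_2$ does not depend on $T$ or $\nu$. Since $L_\nu(1)\le1$, induction over $T=1,2,4,\dots$ yields constants $C_3$ and $N$ such that, for all these $T$ and all $\beta$,
$$
\limsup_\nu L_\nu(T)\le C_3T^N,\qquad \limsup_\nu X^\nu_{\beta\beta}\le C_3T^{N-2|\beta|}. \tag{13}
$$

Thus the $p_i^\nu$ are bounded on every disc, and each entry of $X^\nu$ is bounded. Pass to a subsequence along which $\gamma_\nu\to\gamma$, every entry of $X^\nu$ converges, and each $p_i^\nu$ converges locally uniformly to an entire function $p_i$.

By (13) and Liouville's theorem, $p_i$ is a polynomial. It is nonnegative on $[-x_i^0/u_i,\infty)$. Letting $T\to\infty$ in (13) shows that the limit Gram matrix vanishes in every row and column with $2|\beta|>N$. It is therefore the Gram matrix of an SOS polynomial $\sigma$. Each coefficient of $\sigma^\nu$ is a sum of a fixed finite set of entries of $X^\nu$, so $\sigma^\nu\to\sigma$ coefficientwise.

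By Lemma 9(b), the Gram entries of $h_\nu$ tend to zero, and so do its coefficients. Passing to the limit in (12) gives
$$
\gamma F=\sigma+\sum_{i\in J}p_i(y_i),\qquad \gamma+\sum_{i\in J}[p_i]_S=1 .
$$

Suppose that $\gamma=0$. Since $x^0>0$, the terms $\sigma$ and $p_i(y_i)$ are all nonnegative near $0\in W$, so they all vanish there. By (9), no $y_i$ is identically zero on $W$. Hence every $p_i$ vanishes on an interval and is zero, contradicting the normalization. So $\gamma>0$, and $F$ is certified. $\square$

### 4.3 Proofs of the main results

*Proof of Theorem 5.* We begin with the upper bound. Let $g>0$ on $K$, and let $w$, $\lambda$ and $b$ be as in Proposition 7. Choose $\delta\in(0,1)$ so that $g-(2n+1)\delta$ is positive on $K$. By (F4), there is an $s$ with
$$
g-(2n+1)\delta+\delta\Theta_{s,b}\in Q_s .
$$
Adding $\delta$ times (6) gives
$$
\epsilon_r(g)\le\big(C_sr^{-1/\alpha(\lambda)}\big)^{2r}\qquad\text{for all large }r. \tag{14}
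$$
Every $\lambda>\kappa$ is admissible, and letting $\lambda\downarrow\kappa$ proves (i). Under the hypothesis of (iii), $\lambda=\kappa$ is itself admissible.

For the lower bound, let $\kappa>1$. By Lemma 9(a), there is a constant $C_4$ with
$$
\int\Theta_r(x(Ty))\,d\mu(y)\le\big(C_4Tr^{1/\alpha}\big)^{2r}\qquad(T\ge1,\ r\ge1). \tag{15}
$$
Suppose that $r^{1/\alpha}\epsilon_r(g)^{1/2r}\to0$ along a sequence of orders. Along it, put $h_r(y)=(\epsilon_r(g)+e^{-r^2})\,\Theta_r(x(y))$. Then $g(x(y))+h_r(y)$ is certified, and by (15) Proposition 10 applies. So $g(x(y))$ is certified. Equivalently,
$$
g(x(y))\text{ is not certified}\quad\Longrightarrow\quad\liminf_{r\to\infty}r^{1/\alpha}\epsilon_r(g)^{1/2r}>0. \tag{16}
$$
Part (ii) follows from (i), (16) and Lemma 8.

For (iii), take $u>0$, so that $y\mapsto x(y)$ maps $W$ bijectively onto $H$.

If $g(x(y))$ is certified, then by Lemma 8 all terms in (10) have degree at most $E$. Extend $\sigma$ to $\mathbb R^n$ by an affine projection onto $H$. Facts (F1) and (F2) then give $g\in Q_{\lfloor E/2\rfloor+1}$.

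Otherwise $g\notin Q$, and (14) and (16) give (2) for large $r$. Moreover, no $\epsilon_{r_1}(g)$ is zero. Indeed, $(n+1)\Theta_r-\Theta_{r_1}\in\Sigma_r$ for $r\ge r_1$, so all later thresholds would vanish too. We can therefore adjust $c$ and $C$ to cover the remaining orders. $\square$

*Proof of Theorem 1.* For the simplex, $\mathbf 1$ is an eigenvector, $\kappa=n-1>1$ and $D_0=2$. The alternative is then Theorem 5(iii).

Let $\deg g\le2$. If $g\in Q$, Lemma 8 gives (10) with all terms of degree at most $2$. Such terms are convex, so $g$ is convex on $H$.

Conversely, let $g$ be convex on $H$, with minimizer $x^*$ on $K$. The Karush–Kuhn–Tucker conditions give a vector $c\ge0$ such that
$$
g(x)=g(x^*)+c^Tx+\tfrac12(x-x^*)^T\nabla^2g\,(x-x^*)\qquad(x\in H).
$$
The last term is SOS on $H$. Hence $g(x(y))$ is certified, and (a) holds. $\square$

*Proof of Corollary 3.* We have $\theta_{r,t}-(r!)^{-t}\Theta_r\in\Sigma_r$. If $t<2/\alpha$, then (2) gives $\epsilon\,(r!)^{-t}>\epsilon_r(g)$ for large $r$. This proves the first claim.

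If $t>2/\alpha$, then (15) shows that $\int\theta_{r,t}(x(Ty))\,d\mu$ is bounded in $r$ for each $T$. Suppose that $g+\nu^{-1}\theta_{r_\nu,t}\in Q$ for all $\nu\ge1$ and suitable $r_\nu$. By Proposition 10, $g(x(y))$ is certified. Then $g\in Q$, contrary to (b). $\square$

## 5 Concluding Remarks

We first compare with related work. Perturbation theorems for the cone $\Sigma$ are due to Lasserre [9] and to Lasserre and Netzer [12]. For globally nonnegative polynomials, Klep, Magron and Schötz [6] show that the weights $1/(2k)!$ suffice, and give degree bounds for the weights $1/(k!)^t$ with $t<1$. Their first result uses Carleman's condition, whose natural scale is $r^{-2r}$. Our results concern the different cone $Q$. Its exponent $2/\alpha$ exceeds $4$ and depends on the polytope. The corresponding moment growth lies beyond Carleman's condition on both the line and the half-line.

Kuryatnikova, Vera and Zuluaga [7] and Roebers, Vera and Zuluaga [16] obtain exact certificates with univariate multipliers. They keep a second multivariate multiplier besides $\sigma_0$. Theorem 1 measures what is lost on the simplex when only $\sigma_0$ and the multiplier of the equation are multivariate.

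Several of our tools are borrowed.

* The factor $\cos\pi\alpha$ comes from the $\cos\pi\rho$ theorem for entire functions. Lemma 6 is a truncated variant of its extremal canonical products [2, Chapters 3 and 4].
* The SOS form of Jensen's inequality follows Helton and Nie [3] and Lasserre [10].
* Lemma 9(b) reflects the theorem of Berg, Chen and Ismail [1] that Hankel matrices of indeterminate measures are uniformly positive definite. Zhao [18, Section 18] uses that theorem to construct functionals of controlled growth that separate a polynomial from $\Sigma$.

Our theorems concern the relaxation as defined in Subsection 1.1. The experiments in [14] add valid inequalities derived from bounds on the variables, and extra constraints can change the outcome. For example, adding $1-x_i\ge0$ to the simplex puts $1-x_i^{2s}$ in the cone, and (F4) then gives convergence without perturbation. Corollary 2 describes the most favourable coefficient errors of a given size, not those of a particular solver.

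Three points remain open. We have not estimated how the constants in (2) depend on $g$. When $\Phi$ has no positive eigenvector, we obtain only the worst-case exponent. When $\kappa=1$, we show that the threshold decays faster than $r^{-Cr}$ for every $C$, but we do not determine its order.

## Appendix A. A proof of Lemma 6

All implied constants depend only on $\lambda$. Define
$$
\chi(\tau)=\tau^\alpha-\tau^{\alpha/2}+R^{\alpha-1/2}\tau^{1/2}.
$$
The first term alone would balance the two sides of (5) to leading order. The second creates a margin, and the third compensates for truncation at $R$.

The function $\chi$ is increasing on $[1,\infty)$, and $0<\chi(1)<1$. For $l=1,\dots,\lfloor\chi(R)\rfloor$, let $\tau_l\in(1,R]$ solve $\chi(\tau_l)=l$, and put
$$
q(z)=\prod_l(1-z/\tau_l).
$$
Let $N(\tau)$ be the number of zeros in $(0,\tau]$. Then $N(\tau)\le2\tau^\alpha$ for all $\tau$, so $\deg q\le2R^\alpha$. Moreover,
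$$
|N(\tau)-\chi(\tau)|\le
\begin{cases}
\tau^{\alpha/2},&0<\tau\le1,\\
1,&1\le\tau\le R,\\
2R^{\alpha-1/2}\tau^{1/2},&\tau\ge R.
\end{cases} \tag{17}
$$

Put $k(z,\tau)=-z/(\tau(\tau-z))$ and $c_\gamma=\pi/\sin\pi\gamma$. For $z\notin[0,\infty)$ and $0<\gamma<1$,
$$
\log|q(z)|=\operatorname{Re}\int_0^\infty N(\tau)k(z,\tau)\,d\tau,\qquad
\int_0^\infty\tau^\gamma k(z,\tau)\,d\tau=c_\gamma(-z)^\gamma. \tag{18}
$$
Since $k(-t,\tau)>0$ for $t>0$, this proves (4) with $B=2c_\alpha$.

Now let $2\le t\le R/4$, and let $z=-t$ or $z=t+\mathrm i$. We estimate $\int|N-\chi|\,|k(z,\tau)|\,d\tau$ using (17).

* On $(0,1]$ we have $|k|\le2/\tau$, so the contribution is $O(1)$.
* On $[1,R]$, split at $t/2$ and $2|z|$. On the three pieces $|k|$ is $O(1/\tau)$, $O(1/|\tau-z|)$ and $O(t/\tau^2)$, respectively. The contribution is $O(\log t)$.
* On $[R,\infty)$ we have $|k|\le2|z|/\tau^2$, so the contribution is $O(tR^{\alpha-1})$.

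Write $\Delta(t)=\log t+tR^{\alpha-1}$. For $z=-t$, (18) gives
$$
\log q(-t)=c_\alpha t^\alpha-c_{\alpha/2}t^{\alpha/2}+\pi R^{\alpha-1/2}t^{1/2}+O(\Delta(t)). \tag{19}
$$

The zeros of $q$ are real, so $|q(t)|\le|q(t+\mathrm i)|$. Also $\operatorname{Re}(-t-\mathrm i)^\gamma=t^\gamma\cos\pi\gamma+O(1)$, and the cosine vanishes for $\gamma=1/2$. Therefore $\log|q(t)|\le U(t)+O(\Delta(t))$, where
$$
U(t)=c_\alpha\cos(\pi\alpha)\,t^\alpha-c_{\alpha/2}\cos(\pi\alpha/2)\,t^{\alpha/2}.
$$
The function $U$ is bounded below and eventually increasing, and $\Delta$ is increasing. By (4), $|q|=O(1)$ on $[0,2]$. Hence
$$
\log\max_{[0,t]}|q|\le U(t)+O(\Delta(t)). \tag{20}
$$

Let $2\lambda\le t\le R/4$. Comparing factors gives $q(-t/\lambda)\le q(-1)\,q(1-t/\lambda)$, and $q(-1)\le e^B$. Apply (19) at $t/\lambda$ and subtract (20). The terms in $t^\alpha$ cancel by (1), leaving
$$
\log\frac{q(1-t/\lambda)}{\max_{[0,t]}|q|}\ge
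\Big[c_{\alpha/2}\big(\cos(\pi\alpha/2)-\lambda^{-\alpha/2}\big)t^{\alpha/2}-O(\log t)\Big]
+R^{\alpha-1/2}t^{1/2}\Big[\pi\lambda^{-1/2}-O\big((t/R)^{1/2}\big)\Big].
$$
The second bracket is nonnegative for $t\le\eta R$ if $\eta\le1/4$ is small enough. By (1), the first bracket is at least $\log(2nt)$ for $t\ge t_0$ if $t_0$ is large enough. This proves (5). $\square$
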